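# Translating ACT-R to Constraint Handling Rules without Built-ins: A Dichotomy for Conjunctive Retrieval Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Gall and Frühwirth translate models of the cognitive architecture ACT-R, under its abstract (untimed) semantics, to Constraint Handling Rules (CHR). Each transition becomes one rule application. Their translation leaves buffer tests, requests and chunk merging to built-in constraints, and it cannot cover retrievals with unboundedly many answers.

We consider the two standard merging operators and modules given by finitely many clauses that may test conjunctive queries for failure. If these queries are t-hierarchical, every model has a polynomial-size CHR program without guards or built-ins whose transition system on translated states is isomorphic to that of the model. This covers non-deterministic retrieval, retrieval failure and unbounded declarative learning.

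The condition is sharp. Every conjunctive query over the modules' data that is not equivalent to a t-hierarchical one yields a hard model. Any simulation of it without built-ins that preserves production names and bindings needs $\Omega(\log n/\log\log n)$ steps for some transitions, where $n$ bounds the number of constants. For arbitrary modules, we also characterize when a step-for-step translation exists with unrestricted built-ins.

**Keywords:** cognitive modeling, ACT-R, Constraint Handling Rules, negation as absence, conjunctive queries

## 1 Introduction

A cognitive model in ACT-R is a set of production rules that communicate with modules through buffers. To make such models accessible to program analysis, Gall and Frühwirth [1] define an abstract operational semantics and a translation $chr$ to CHR. Their main theorem states that

$$\sigma\rightarrowtail\sigma'\quad\text{if and only if}\quad chr(\sigma)\mapsto chr(\sigma').\tag{1}$$

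This result has two limitations. First, the effects of a production are computed by built-in constraints *action*, *merge* and *map*, which are defined to agree with ACT-R. Any analysis of the translated program must therefore reason about this constraint theory. Second, a translated state has a fixed number of CHR constraints, hence boundedly many successors. A retrieval can have any number of answers, and then (1) fails for that translation (example 5.7).

Removing the built-ins is difficult because a CHR head detects only the presence of constraints. A failed retrieval depends on the absence of every matching chunk from a growing memory. To retain (1), one rule application must both establish this absence and update the memory.

This paper contributes:

1. A translation without guards or built-ins, for modules given by clauses with t-hierarchical queries and for both merging operators described in [1]. It satisfies (1), and every successor of a translated state is again a translated state (theorem 4.4).
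2. An unconditional proof that no further conjunctive query over the modules' data can be admitted, up to equivalence, when production names and bindings are preserved. This holds even if a constant slowdown is allowed (theorem 5.5).
3. A necessary and sufficient condition for a step-for-step translation with arbitrary modules and unrestricted built-ins (theorem 5.6).

Section 2 recalls ACT-R. Section 3 gives the translation and section 4 proves it correct. Section 5 establishes the limits, and section 6 compares the results with earlier work.

## 2 Description of ACT-R

We use the abstract semantics of [1], with a fixed choice of fresh identifiers and a fixed order for merging. Requests may also read the chunk store and the buffers.

### 2.1 Syntax and States

Constants are natural numbers, with $\mathtt{nil}=0$. Those mentioned by the model and the architecture are $0,\dots,\kappa-1$, where $\kappa\ge2$. The set $\mathbb B$ of buffers is finite. The *content* of a chunk is the tuple of its type and slot values, padded with $\mathtt{nil}$ to a common length.

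**Definition 2.1 (state).** A state $\sigma=\langle\Delta;\gamma;\upsilon\rangle$ has three parts.

- The chunk store $\Delta$ is a finite set of facts $ch(i,c)$, giving one content $c$ to each *identifier* $i$. All slot values and $\mathtt{nil}$ are identifiers.
- The cognitive state $\gamma$ gives each buffer $b$ an identifier $i_b$ and a delay $d_b\in\{0,1\}$.
- The additional information $\upsilon$ holds the modules' data. It is a finite set of facts over a fixed finite signature without $ch$, with constants as arguments.

By $N(\sigma)$ we denote the least number $N\ge\kappa$ that exceeds all constants in $\sigma$.

A model is a finite set $\Sigma$ of productions $L\Rightarrow R$. Here $L$ consists of tests ${=}(b,t,P)$, and $R$ consists of modifications ${=}(b,t,P)$ and requests ${+}(b,t,P)$. In each case $t$ is a type and $P$ a set of slot-value pairs. There is at most one action per buffer, an action mentions each slot at most once, and all variables of $R$ occur in $L$.

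### 2.2 Operational Semantics

A production $r$ matches under a substitution $\theta$ if, for each test ${=}(b,t,P)$, we have $d_b=0$ and chunk $i_b$ has type $t$ and the values $P\theta$. Its actions are evaluated in the old state. Each yields a content, a delay and a set of facts.

- A modification overwrites the given slots in the content of $i_b$, using $\mathtt{nil}$ for a value that is not an identifier. It has delay $0$ and yields no facts.
- A request yields any one of the answers of its module.

The contents are merged into $\Delta$ in buffer order. Under *disjoint union*, they receive the identifiers $N(\sigma),N(\sigma)+1,\dots$. Under *structural merging*, a content that is already present receives the least identifier that has it, and only the others receive new identifiers. The affected buffers get the resulting identifiers and delays, and the facts are added to $\upsilon$. This transition has the *label* $r(\theta)$, consisting of the name of $r$ and the values of its variables.

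The *no rule transition*, labeled $no$, changes one delay from $1$ to $0$.

### 2.3 Modules

A *conjunctive query* is a conjunction of atoms in which some variables are existentially quantified. Queries are evaluated in $\Delta\cup\upsilon$.

**Definition 2.2 ($\mathcal Q$-architecture).** Let $\mathcal Q$ be a finite set of conjunctive queries. A $\mathcal Q$-architecture uses one of the two merging operators. For each kind of request (buffer, type and slot names), it gives finitely many clauses

$$\varphi\ \leadsto\ (c,d,F).$$

The terms of a clause are constants, the values of the request, the identifiers $i_b$, and local variables ranging below $N(\sigma)$. The condition $\varphi$ is a Boolean combination of atoms, comparisons $=$ and $<$, and instances of queries in $\mathcal Q$. Further, $c$ is a content pattern, $d\in\{0,1\}$, and $F$ is a finite set of atoms over the signature of $\upsilon$. The answers are the instances of $(c,d,F)$ for which $\varphi$ holds and the slot values of $c$ are identifiers.

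Any conjunctive query can be used positively by means of local variables. Thus $\mathcal Q$ restricts only the queries whose *failure* can be tested.

**Definition 2.3 (t-hierarchical query [3]).** Let $at(v)$ be the set of atoms of a query that contain the variable $v$. The query is *t-hierarchical* if, whenever a bound variable $z$ shares an atom with a variable $y$, either $at(z)\subseteq at(y)$, or $y$ is bound and $at(y)\subseteq at(z)$.

**Example 2.4 (counting).** Let $dm(i,c)$ say that declarative memory holds chunk $i$ with content $c$. The request for the successor of $x$ has the clauses

$$\begin{aligned}dm(i,succ,x,y)&\leadsto((succ,x,y),1,\emptyset),\\ \neg\exists i,y.\ dm(i,succ,x,y)&\leadsto((failure),1,\emptyset).\end{aligned}$$

To learn the chunk displaced from buffer $b$, add $ch(i_b,c)$ to the conditions and $dm(i_b,c)$ to the facts. A clause may also put $i_b$ into a slot, so that unbounded chunk networks can be built.

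Retrieval by any set of slot values tests a single atom, which is t-hierarchical. The query $\exists z.\ assoc(x,z)\wedge assoc(x',z)$ for a common associate of two cues is not equivalent to a t-hierarchical query.

## 3 Translation of ACT-R Models to Constraint Handling Rules

The translation stores the gaps between consecutive facts in sorted order, so that the absence of a fact has a witness. Tables that grow with the memory allow a rule head to check such a witness.

### 3.1 Constraint Handling Rules

A CHR program [4] is a finite set of rules $H_k\setminus H_r\Leftrightarrow G\mid B$. A rule applies if its head atoms match distinct occurrences of CHR constraints and the guard, with its local variables existentially quantified, is entailed. The occurrences matching $H_r$ are removed, and guard and body are added. States are taken up to equivalence. The rule and the matched occurrences determine the successor, and equivalent consistent states have equally many CHR constraints.

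A program is *built-in-free* if it has neither guards nor built-in constraints. Its states are *stores*, that is, finite multisets of CHR constraints. A step from $\rho$ chooses $\theta$ with $(H_k\uplus H_r)\theta\subseteq\rho$ and replaces $H_r\theta$ by $B\theta$. Variables that occur only in the body become new variables. A program without such variables is *range-restricted*.

A rule is either silent or carries a term over the variables of its head and guard, whose value labels the step. In labels, ACT-R constants may be represented by any fixed injective coding as ground terms. A *trace* is the sequence of labels of a finite derivation.

**Definition 3.1 (exact translation).** An exact translation of a model consists of a program without silent rules and an injective map $chr$ from ACT-R states to consistent CHR states such that, for all $\sigma,\lambda,\rho$,

$$chr(\sigma)\mapsto^\lambda\rho\quad\text{iff}\quad\rho=chr(\sigma')\text{ for some }\sigma\rightarrowtail^\lambda\sigma'.$$

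Exactness implies (1). Until the end of section 4, fix a model over a $\mathcal Q$-architecture whose queries are t-hierarchical. Numbers are written in CHR as numerals $s^n(0)$.

### 3.2 Normal Form of Queries

*Uniform formulas* are built from atoms by existential quantification and by conjunction of two formulas with the same free variables. The next lemma is a variant of [3, lemma 3.5].

**Lemma 3.2 (normal form).** By regrouping atoms and moving quantifiers inwards, a t-hierarchical query can be turned into a conjunction of uniform formulas.

*Proof.* We use induction on the number of bound variables. If there are none, the claim is immediate. Otherwise choose a bound $z$ with $A=at(z)$ maximal. By definition 2.3, the bound variables in $A$ occur nowhere else, and each free variable in $A$ occurs in all atoms of $A$.

Let $Q_1$ consist of the atoms $A$, with $z$ made free. Both $Q_1$ and the remaining query are t-hierarchical, so the induction hypothesis applies to them. Every atom of $Q_1$ contains all free variables of $Q_1$. Hence its conjuncts have the same free variables, and quantifying $z$ in their conjunction gives a uniform formula. ∎

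Let $\mathcal U$ contain all subformulas of the uniform formulas obtained from $\mathcal Q$, of $\exists c.\,ch(i,c)$, and of $\exists i.\,ch(i,c)$.

### 3.3 Translation of States

The *registers* of $\sigma$ are $N(\sigma)$ and all $i_b,d_b$. Its *database* $D(\sigma)$ consists of:

- the facts in $\Delta\cup\upsilon$;
- a fact $V_\varphi(\bar a)$ whenever $\varphi\in\mathcal U$ holds at $\bar a$;
- under structural merging, a fact $first(i,c)$ whenever $i$ is the least identifier with content $c$.

We number the predicates from $1$. A fact is written as a tuple that starts with its predicate number and is padded with zeros to a common length. Tuples are ordered lexicographically. Fix a tuple $\top$ whose first entry exceeds all predicate numbers.

**Definition 3.3 (gaps).** For $k\ge1$, sort the facts of $D$ together with $k$ copies of the zero tuple $\bar0$ into $a_1\le\dots\le a_M$, and put $a_{M+1}=\top$. Then $Gaps(D,k)$ is the multiset of constraints $gap(a_j,a_{j+1})$ for $1\le j\le M$. A pair $(a,a')$ *covers* $f$ if $a\le f<a'$. *Splitting* it at $f$ replaces it by $(a,f)$ and $(f,a')$.

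For $\bar0\le f<\top$, consider the largest $j$ with $a_j\le f$. This shows:

- **(G1)** Exactly one gap covers $f$, and $f$ is in the sorted list iff it is the left end of this gap.
- **(G2)** Splitting this gap at $f$ gives the gaps of the list with $f$ inserted.

A table for $<$ on $M$ numbers has quadratic size, whereas a step adds only boundedly many constraints. We therefore split numbers into two digits. Write $n=h(h+1)/2+l$ with $0\le l\le h$, and put $hi(n)=h$ and $lo(n)=l$. Numbers are ordered as their pairs $(hi,lo)$ are ordered lexicographically.

**Definition 3.4 (tables).** Let $Row(n,h,l)$ consist of

$$num(n,h,l),\qquad lt(l,s(h),1),\qquad lt(s(h),l,0),\qquad lt(n,n,0).$$

Then $Tab(M)$ consists of $Row(n,hi(n),lo(n))$ for all $n<M$ and the four entries $nand(x,y,z)$ of the truth table of NAND.

The next definition uses constants $K$ and $\eta$, which are fixed in section 3.4.

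**Definition 3.5 (translation of states).** Let $k(\sigma)=K+N(\sigma)-|\Delta|$. For $k\ge k(\sigma)$ and $M=|D(\sigma)|+k$, the store $enc(\sigma,k)$ consists of:

- the register constraints $next(N(\sigma))$ and $gamma(b,i_b,d_b)$ for $b\in\mathbb B$;
- $Gaps(D(\sigma),k)$;
- $top(M,hi(M),lo(M))$ and $\eta$ copies of $Tab(M)$.

We put $chr(\sigma)=enc(\sigma,k(\sigma))$.

Note that $M\ge N(\sigma)+K$. Transitions preserve $k(\sigma)$, because $N(\sigma)$ and $|\Delta|$ both grow by the number of new chunks.

### 3.4 Translation of Rules

#### 3.4.1 Formulas for Transitions

A *numeric term* is a constant, a variable, or a variable plus $1$. A *step formula* is a Boolean combination of comparisons $=,<$ between numeric terms and of *membership atoms* $f\in D$. Here $f$ is a *fact pattern*, that is, a tuple of numeric terms starting with a predicate number. A *solution below $M$* is a satisfying assignment under which all variables and terms have values below $M$.

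A *flagged tuple* is a tuple of terms together with a variable $e$. It is *active* if $e=1$.

**Lemma 3.6 (definability of transitions).** For each production $r$, one can construct in polynomial time a step formula $\Phi_r$ and flagged fact patterns $f_1,\dots,f_{G_r}$ as follows. The variables include those of $r$ and two register tuples $\bar x,\bar x'$. Interpret $\bar x$ and $D$ by the registers and database of $\sigma$, and let $M-N(\sigma)$ exceed $|\mathbb B|+1$ and all constants of $\Phi_r$. Then the triples

$$\big(\theta,\ \bar x',\ D\cup\{f_j\mid f_j\text{ active}\}\big)$$

given by solutions below $M$ are exactly the triples of bindings, registers and database given by transitions $\sigma\rightarrowtail^{r(\theta)}\sigma'$.

*Proof.* We list the conjuncts of $\Phi_r$.

*Matching.* For each buffer, require $ch(i_b,c_b)\in D$ with new variables $c_b$. The buffer tests become equations on $c_b$ and $d_b$.

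*Actions.* Each action gets variables for its content and delay. Being an identifier is a membership test for the predicate $V_\varphi$ of $\exists c.\,ch(i,c)$. A modification is therefore described by equations and one case distinction per slot.

A request gets a selector variable and a disjunction over its clauses. The $j$-th disjunct says that the selector is $j$, the local variables are below $N$, the condition holds, content and delay are as prescribed, and the slot values are identifiers. By lemma 3.2, each query in the condition is a conjunction of atoms $V_\varphi(\bar u)\in D$. The facts of clause $j$ are made active iff the selector is $j$.

*Merging.* A chain of variables, starting at $N$ and ending at $N'$, holds the next unused number. Under disjoint union, every action takes that number $i$, increments it, and activates $ch(i,c)$ for its content $c$. Under structural merging there are three cases:

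- If $c$ occurs in $\Delta$, its identifier is given by $first(i,c)\in D$.
- Otherwise, if an earlier action has content $c$, that action's identifier is used.
- Otherwise a number is taken as before, and both $ch(i,c)$ and $first(i,c)$ are active.

Occurrence in $\Delta$ is tested by the predicate $V_\varphi$ of $\exists i.\,ch(i,c)$. Equations then determine $\bar x'$. Call the flagged patterns introduced so far *basic*.

*The predicates $V_\varphi$.* By induction on $\varphi\in\mathcal U$, we give flagged tuples such that the extension of $\varphi$ in $\sigma'$ is its extension in $\sigma$ together with the active tuples. Truth of $\varphi(\bar u)$ in $\sigma'$ is then expressed by "$V_\varphi(\bar u)\in D$, or $\bar u$ equals an active tuple of $\varphi$".

- Let $\varphi$ be an atom. From each basic pattern $f$ with the same predicate, read off $\bar u$ at the first positions of the variables of $\varphi$. Make $\bar u$ active iff $f$ is active and $\varphi(\bar u)=f$.
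- For $\exists z.\psi$, project the tuples of $\psi$ and keep their flags.
- For $\psi_1\wedge\psi_2$, take the tuples of both conjuncts with new flags. Make a tuple active iff both conjuncts hold at it in $\sigma'$. This suffices because the conjuncts have the same free variables, so a new tuple of the conjunction is new for one of them.

Each tuple $\bar u$ of $\varphi$ contributes the flagged pattern $V_\varphi(\bar u)$. The number of tuples of $\varphi$ is at most its number of atoms times the number of basic patterns, so the construction is polynomial.

The conjuncts restate sections 2.2 and 2.3, so every solution describes a transition. Conversely, a transition gives a solution in which flags are $0$ or $1$ and the local variables of unselected clauses are $0$. Each term then has a value that is a constant of $\Phi_r$ or at most $N(\sigma)+|\mathbb B|+1$. ∎

#### 3.4.2 Elimination of Membership Atoms

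For $0\le g\le G_r$, form the conjunction of the following conditions, using new variables $z_j,W_j,h_j,l_j$.

1. $\Phi_r$ holds.
2. The tuples $z_1,\dots,z_g$ are distinct and form the set $\{f_j\mid f_j\text{ active},\ f_j\notin D\}$.
3. Let $q$ be the number of membership atoms in conditions 1 and 2. For $0\le j\le g$, let $W_j$ be a list of $q+g+j$ pairs of tuples. Every pattern tested by a membership atom is covered by a pair of $W_0$. For $j\ge1$, the list $W_j$ arises from $W_{j-1}$ by splitting at $z_j$ a pair that covers $z_j$.
4. For $j<g$, the pair $(h_{j+1},l_{j+1})$ equals $(h_j,l_j+1)$ if $l_j<h_j$, and $(h_j+1,0)$ otherwise.

Each condition is a step formula of polynomial size. Now replace every atom $f\in D$ by "$f$ is the left end of a pair of $W_0$". The result $\Psi_{r,g}$ contains only comparisons.

#### 3.4.3 Translation Scheme for Rules

Let $\Psi$ contain only comparisons, and express its equalities through $<$. The multiset $Eval(\Psi)$ contains:

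- an atom $num(u,H_u,L_u)$ for each variable or term $u$, with $x+1$ written as $s(x)$;
- for each comparison $u<v$, atoms $lt(H_u,H_v,E_1)$, $lt(H_v,H_u,E_2)$ and $lt(L_u,L_v,E_3)$ with new variables $E_1,E_2,E_3$;
- one $nand$ atom for each gate of a circuit that evaluates each comparison as $E_1\vee(\neg E_2\wedge E_3)$ and then evaluates $\Psi$. The output is set to $1$.

**Definition 3.7 (translation of rules).** Write $Reg(\bar x)$ for the register constraints and $gap(W)$ for the gap constraints of a list $W$. A production $r$ is translated to the following rules $r_g$, $0\le g\le G_r$, labeled by $r$ and its variables:

$$\begin{aligned}Eval(\Psi_{r,g})\ \setminus\ &Reg(\bar x),\ gap(W_0),\ top(X,h_0,l_0)\\ \Leftrightarrow\ &Reg(\bar x'),\ gap(W_g),\ top(s^g(X),h_g,l_g),\\ &\eta\text{ copies of }Row(s^j(X),h_j,l_j)\text{ for each }j<g.\end{aligned}$$

Here $\eta$ is the largest size of any $Eval(\Psi_{r,g})$. Choose $K$ larger than $6$, $|\mathbb B|+1$, the entries of $\top$, all constants of the formulas, and all the numbers $q+g$. The formulas depend on neither $\eta$ nor $K$.

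### 3.5 No Rule Transition

One further rule, labeled $no$, completes the program:

$$gamma(B,I,1)\Leftrightarrow gamma(B,I,0).$$

## 4 Soundness and Completeness of the Translation

We first show that the kept heads evaluate their formulas. The two directions of the equivalence are then named as in [1].

**Lemma 4.1 (evaluation by matching).** The matchings of $Eval(\Psi_{r,g})$ into $\eta$ copies of $Tab(M)$, restricted to the variables of $\Psi_{r,g}$, are exactly its solutions below $M$.

*Proof.* With $\eta$ copies, distinct head atoms can always use distinct occurrences. The $num$ atoms match iff all terms are below $M$, and they bind the correct digits. These are at most $hi(M-1)$.

Every entry $lt(x,y,e)$ has $e=1$ if $x<y$ and $e=0$ otherwise. An entry exists for all $x,y\le hi(M-1)$. For $x=y$, it lies in row $x$. For $x<y$, the entries for both orders lie in row $(y-1)y/2+x$, whose number is below $M$ because its high digit is $y-1$. Thus the $lt$ and $nand$ atoms force the correct truth values, and they match iff the output is $1$. ∎

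**Lemma 4.2 (soundness of rule applications).** If $\sigma\rightarrowtail^{r(\theta)}\sigma'$ and $k\ge k(\sigma)$, then $enc(\sigma,k)\mapsto^{r(\theta)}enc(\sigma',k)$.

*Proof.* Take the solution of $\Phi_r$ from lemma 3.6, and let $z_1,\dots,z_g$ enumerate $D(\sigma')\setminus D(\sigma)$. At most $q+g$ gaps cover the tested patterns and the $z_j$. Extend them to a list $W_0$ of $q+g$ distinct occurrences, which is possible because $M\ge K$. Splitting preserves the set of covered tuples, so $W_1,\dots,W_g$ exist. By (G1), the replaced membership atoms keep their truth values.

Put $(h_j,l_j)=(hi(M+j),lo(M+j))$. This satisfies condition 4. Since $g\le M$ and $M\ge6$, the terms of that condition are at most $2\sqrt M+1<M$. All other terms are below $N(\sigma)+K\le M$.

By lemma 4.1, rule $r_g$ applies. By (G2), it produces $Gaps(D(\sigma'),k)$. It also sets the registers and extends $top$ and the tables from $M$ to $M+g$. The result is $enc(\sigma',k)$. ∎

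**Lemma 4.3 (completeness of rule applications).** If $r_g$ leads from $enc(\sigma,k)$ to $\rho$ with label $r(\theta)$, then $\rho=enc(\sigma',k)$ for some $\sigma\rightarrowtail^{r(\theta)}\sigma'$.

*Proof.* By lemma 4.1, the matching is a solution of $\Psi_{r,g}$ below $M$. The removed head binds $\bar x$ to the registers and $W_0$ to distinct occurrences of gaps. By condition 3 and (G1), the replaced membership atoms have their intended truth values. Hence conditions 1 and 2 hold in $D(\sigma)$.

Lemma 3.6 gives a transition with label $r(\theta)$ to a state $\sigma'$ with registers $\bar x'$, whose database has exactly the new facts $z_1,\dots,z_g$. By (G2) and induction on $j$, the list $W_j$ and the untouched gaps together are the gaps after inserting $z_1,\dots,z_j$. The $top$ constraint and condition 4 force $h_j,l_j$ to be the digits of $M+j$. Thus $\rho=enc(\sigma',k)$. ∎

**Theorem 4.4 (exact translation without built-ins).** Let all queries in $\mathcal Q$ be t-hierarchical, and consider a model over a $\mathcal Q$-architecture.

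1. The model has an exact translation to a built-in-free, range-restricted program with function symbols $0$ and $s$.
2. The model is strongly bisimilar, with labels, to such a program that has one rule per production and one rule for $no$.

Both programs are computable in polynomial time from the model and the architecture.

*Proof.* (1) The map $chr$ is injective, since $\sigma$ can be read off the registers and gaps. As $k(\sigma')=k(\sigma)$, lemmas 4.2 and 4.3 give exactness for productions. The rule for $no$ changes one delay and nothing else. Every body variable occurs in the head, and all constructions are polynomial.

(2) Keep only $g=G_r$, and replace condition 2 as follows: $z_j=f_j$ if $f_j$ is active, is not in $D$ and differs from all earlier active patterns, and $z_j=\bar0$ otherwise. Choose $K$ and $\eta$ for these formulas. Since (G2) also holds for $\bar0$, both proofs above apply with the target store

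$$enc\big(\sigma',\ k+G_r-|D(\sigma')\setminus D(\sigma)|\big).$$

Hence $\{(\sigma,enc(\sigma,k))\mid k\ge k(\sigma)\}$ is a strong bisimulation. ∎

By part 1, $chr$ is an isomorphism onto a set of stores that is closed under CHR steps. In particular, the model is terminating or confluent iff the program is so on these stores.

## 5 Limits of Step-for-Step Translations

We prove the lower bound for a much weaker notion than exactness. It allows silent steps and does not require a computable translation of states.

**Definition 5.1 (simulation).** Let $T:\mathbb N\to\mathbb N_{\ge1}$ be non-decreasing. A built-in-free program *simulates* a model from $\sigma_0$ with *slowdown* $T$ if there is a relation $\approx$ such that $\sigma_0\approx\rho_0$ for some store $\rho_0$, and $\sigma\approx\rho$ implies:

- **(S1)** Every trace of $\rho$ is a trace of $\sigma$.
- **(S2)** If $\sigma\rightarrowtail^\lambda\sigma'$, then $\rho$ reaches some $\rho'$ with $\sigma'\approx\rho'$ in at most $T(N(\sigma))$ steps with trace $\lambda$.

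Both programs of theorem 4.4 have slowdown $1$.

### 5.1 A Hard Model

Let $Q$ be a conjunctive query over the signature of $\upsilon$ that is not equivalent to a t-hierarchical one. Every conjunctive query is equivalent to a *core*, a query whose endomorphisms fixing constants and free variables are all automorphisms [5]. We may therefore assume that $Q$ is a core.

By definition 2.3, there are a bound variable $z$ and a variable $y$ with these properties: some atom contains both; some atom contains $z$ but not $y$; and $y$ is free or some atom contains $y$ but not $z$.

Replace every other variable $v$ by a new constant $c_v$. Group the resulting atoms into $A_0$, $A_y(y)$, $A_z(z)$ and $A_{yz}(y,z)$ by the variables they contain. Let $Q[a]$ be $Q$ with $c_v$ for each free $v\ne y$, and with $a$ for $y$ if $y$ is free.

The model $\mathcal M_Q$ uses disjoint union and one buffer. Each production except the last issues a request of its own kind.

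| Production | Buffer test | Clauses of the request |
|---|---|---|
| $new$ | none | $true\leadsto((idle),0,\emptyset)$ |
| $link$ | none | $true\leadsto((idle),0,A_{yz}(y,z))$ |
| $mark$ | none | $true\leadsto((idle),0,A_z(z))$ |
| $pick$ | none | $true\leadsto((cue,y),0,A_y(y))$ |
| $ask$ | $(cue,X)$ | $Q[X]\leadsto((idle),0,\emptyset)$ and $\neg Q[X]\leadsto((failure),0,\emptyset)$ |
| $report$ | $(failure)$ | no action |

In the start state $\sigma_0$, the only chunk is $\mathtt{nil}$, the delay is $0$, and $\upsilon=A_0$. Write $\tau_a$ for the trace $pick,\ ask(a),\ report$.

Use $new$ to create disjoint sets $I,J$ of identifiers. For $E\subseteq I\times J$, apply $link$ to each pair of $E$ to reach a state $\sigma_E$. For a tuple $w$ over $J$, then apply $mark$ to each entry to reach $\sigma_{E,w}$.

**Lemma 5.2 (failure as disjointness).** For $a\in I$, the state $\sigma_{E,w}$ has the trace $\tau_a$ iff no entry $b$ of $w$ satisfies $(a,b)\in E$.

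*Proof.* The trace exists iff $Q[a]$ is false after adding $A_y(a)$. An entry $b$ with $(a,b)\in E$ makes $Q[a]$ true.

Conversely, let $h$ be an assignment witnessing $Q[a]$. Let $\pi$ send $I$ to $y$, $J$ to $z$ and $c_v$ to $v$, and fix the constants of $Q$. It maps each fact of $\upsilon$ to the atom from which it arose. So $\pi h$ is an endomorphism of $Q$ fixing the free variables, and hence an automorphism. The assignment $h'=h(\pi h)^{-1}$ also witnesses $Q[a]$, and $\pi h'$ is the identity. Thus $h'$ maps every atom to a fact that arose from that atom. The three properties of $y$ and $z$ give $(h'(y),h'(z))\in E$, that $h'(z)$ is an entry of $w$, and $h'(y)=a$. ∎

### 5.2 Certificates

Fix a built-in-free program. We regard constraints and labels as terms. Let $\Lambda$ be the set of subterms of the labels in the traces $\tau_a$, $a\in I$. Terms in $\Lambda$ serve as their own *names*. The other terms under consideration are named injectively by placeholders.

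A store $\rho$ has the following *items*:

- for each non-variable subterm outside $\Lambda$, the equation $x=f(x_1,\dots,x_k)$ relating its name to the names of its arguments;
- for a constraint with name $x$ and multiplicity $k$, the *occurrence items* $(x,1),\dots,(x,k)$.

A store $\rho'$ *satisfies* a set $C$ of items if some assignment $h$ of terms to names fixes $\Lambda$, makes the equations of $C$ true, and makes the multiset $[h(x):(x,j)\in C]$ a part of $\rho'$. The set $C$ *forces* $a$ if every store satisfying it has the trace $\tau_a$. This property depends only on $C$, not on the terms originally named, and it passes to supersets.

**Lemma 5.3 (locality).** There is an integer $c\ge1$, depending only on the program, with this property. If $\rho$ has a derivation with trace $\tau_a$ and at most $3T$ steps, then some set of at most $cT$ items of $\rho$ forces $a$.

*Proof.* Let $U$ contain $g\theta$ for every step, with substitution $\theta$, and every non-variable subterm $g$ of its rule or label. Then $|U|=O(T)$. Let $C$ consist of the equations of $\rho$ for the terms in $U$, and of the occurrences of $\rho$ matched during the derivation.

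Suppose that $\rho'$ satisfies $C$ through $h$. Regard $h$ as a map on $\Lambda$ and the subterms of $\rho$. Extend it by sending the variables introduced in the derivation to distinct new variables, and every other compound term or constant $f(\bar v)$ to $f(h(\bar v))$.

Then $h(f(\bar v))=f(h(\bar v))$ holds for all $f(\bar v)\in U$. For terms in $\Lambda$, this is because $\Lambda$ is closed under subterms. For other subterms of $\rho$, it is an equation of $C$. For the remaining terms, it is the definition.

By induction, $h(g\theta)=g(h\circ\theta)$ for every subterm $g$ of an applied rule or label. The images of the matched occurrences of $\rho$ lie in $\rho'$. So the same rules apply from $\rho'$, with the substitutions $h\circ\theta$. The labels lie in $\Lambda$ and are unchanged. ∎

**Lemma 5.4 (sampling).** Let $t\ge1$ and $0<p\le1$. Let $C$ be a random subset, of size at most $t$, of a finite set. Let $Z$ contain each element of that set independently with probability $p$. There is a set $C_0$ with $|C_0|\le t$ such that, with probability at least $1/2$ over $Z$,

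$$\Pr_C[C\subseteq Z\cup C_0]\ge\big(p^2/(20t)\big)^t.$$

*Proof.* Put $R=10t/p$ and choose $C_0$ maximizing $R^{|C_0|}\Pr[C_0\subseteq C]$. Comparison with $\emptyset$ gives $|C_0|\le t$ and $\Pr[C_0\subseteq C]\ge R^{-t}$. Let $C'$ be $C\setminus C_0$, conditioned on $C_0\subseteq C$. By maximality, $\Pr[Y\subseteq C']\le R^{-|Y|}$ for all $Y$.

Put $\xi(Z)=\mathbb E_{C'}\big[p^{-|C'|}\mathbf 1_{C'\subseteq Z}\big]$. Then $\mathbb E\xi=1$. For an independent copy $C''$ of $C'$,

$$\mathbb E\xi^2=\mathbb E\,p^{-|C'\cap C''|}\le\mathbb E\sum_{Y\subseteq C''}(pR)^{-|Y|}\le\Big(1+\frac1{10t}\Big)^t<\frac98.$$

By Chebyshev's inequality, $\xi\ge1/2$ with probability at least $1/2$. In that case $\Pr[C'\subseteq Z]\ge p^t/2$. Multiplying by $R^{-t}$ gives the claim. ∎

### 5.3 The Lower Bound

**Theorem 5.5 (necessity of the hierarchy condition).** Let $Q$ be a conjunctive query over the signature of $\upsilon$ that is not equivalent to a t-hierarchical query. Every built-in-free simulation of $\mathcal M_Q$ from $\sigma_0$ has slowdown $T(n)=\Omega(\log n/\log\log n)$.

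*Proof.* We show that a fast simulation would let a short message reveal too much about $E$. Implied constants depend only on the model, the program and $\rho_0$.

*Parameters.* Let $n$ be large, $\ell=\lceil\log_2n\rceil$, $T=T(n)$ and $t=cT$. Suppose that $t\le\ell/(100\log_2\ell)$. Put

$$u=2\ell^4,\qquad m=\lfloor n/u\rfloor,\qquad d=9t,\qquad p=\ell^{-4}.$$

Then $u^d\le\sqrt n$ and $(p^2/(20t))^t\ge\ell^{-d}$.

Take $|I|=m$ and $|J|=u$. An *instance* is a family of sets $B_a\subseteq J$ of size $u/2$, one for each $a\in I$. It determines $E=\{(a,b)\mid b\notin B_a\}$. All runs below satisfy $N\le n$.

By (S2), fix a store $\rho_E$ related to $\sigma_E$ and reached in at most $nT$ steps. For each $w\in J^d$, fix a store $\rho_{E,w}$ related to $\sigma_{E,w}$ and reached from $\rho_E$ in at most $dT$ steps.

*Size of items.* A CHR step adds and removes $O(1)$ constraints and creates $O(1)$ new subterms, including those of its label. The run that creates $I$ and $J$ and then picks and asks each $a\in I$ shows that $|\Lambda|=O(nT)$.

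For a fixed instance, $n^2$ placeholders suffice to name the subterms of $\rho_E$ and all $\rho_{E,w}$ together. Multiplicities are at most $n^2$, and only the symbols of the program and $\rho_0$ occur in equations. An item can therefore be written with $O(\ell)$ bits. The store $\rho_E$ has $O(n\ell)$ items.

*Sampling.* For $w\in B_a^d$, lemma 5.2, (S2) and lemma 5.3 give a set $C_{a,w}$ of at most $t$ items of $\rho_{E,w}$ that forces $a$. For each $a$, apply lemma 5.4 to the intersection of $C_{a,w}$ with the items of $\rho_E$, where $w$ is uniform in $B_a^d$. Use one sample $Z$ for all $a$, and call $a$ *good* if the inequality of the lemma holds.

The expected number of good elements is at least $m/2$. Hence at least $m/4$ are good with probability at least $1/3$. The size of $Z$ exceeds four times its mean with probability at most $1/4$. Fix a sample that has $m/4$ good elements and does not exceed this size, and add to it the $m$ sets $C_0$. Now

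$$|Z|=O(pn\ell+mt)=O(n/\ell^3).$$

*The message.* The message of the instance lists $Z$. For each $w\in J^d$, it also lists the items of $\rho_{E,w}$ that $\rho_E$ lacks, and the occurrence items of $\rho_E$ that $\rho_{E,w}$ lacks. These are $O(dT)$ items for each $w$. The length of the message in bits is thus

$$O(\ell)\cdot\big(n/\ell^3+\sqrt n\,\ell^2\big)=O(n/\ell^2).$$

*What it reveals.* Obtain $Z_w$ from $Z$ by adding the new items for $w$ and deleting the lost occurrence items. Then $\rho_{E,w}$ satisfies $Z_w$. Let $Y_a$ be the set of entries of all $w$ for which $Z_w$ forces $a$. The message determines every $Y_a$. By (S1) and lemma 5.2, $Y_a\subseteq B_a$.

If $a$ is good, at least $\ell^{-d}(u/2)^d$ tuples $w$ satisfy $C_{a,w}\subseteq Z_w$. All of them lie in $Y_a^d$, so $|Y_a|\ge u/(2\ell)$. Therefore

$$\sum_a|Y_a|\ge\frac{mu}{8\ell}\ge\frac n{16\ell}.$$

*Counting.* A uniform subset of $J$ of size $u/2$ contains a given set $Y$ with probability at most $2^{-|Y|}$. So each message belongs to at most a fraction $2^{-n/(16\ell)}$ of the instances. There are only $2^{O(n/\ell^2)}$ messages, which is a contradiction for large $n$. Hence $cT(n)>\ell/(100\log_2\ell)$ for all large $n$. ∎

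Theorems 4.4 and 5.5 give a dichotomy for finite sets $\mathcal Q$ of conjunctive queries over the signature of $\upsilon$. *All models over all $\mathcal Q$-architectures have exact built-in-free translations iff every query in $\mathcal Q$ is equivalent to a t-hierarchical one.*

### 5.4 Arbitrary Modules and Built-ins

We now allow any request functions and any merging operator. Built-ins may have any meaning and need not be decidable.

**Theorem 5.6 (exact translation with built-ins).** A model has an exact translation over some constraint theory iff there are an integer $e\ge1$ and a map $\mu$ from states to $\mathbb N$ such that:

- $|\mu(\sigma)-\mu(\sigma')|\le e$ whenever $\sigma\rightarrowtail\sigma'$;
- every state $\sigma$ has at most $(\mu(\sigma)+2)^e$ successors.

*Proof.* Given a translation, let $\mu(\sigma)$ count the CHR constraints in $chr(\sigma)$. A step changes this count by a bounded amount. If there are $j$ rules with at most $h$ head atoms each, then $chr(\sigma)$ has at most $j(\mu(\sigma)+1)^h$ successors. Injectivity transfers this bound to $\sigma$.

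Conversely, the transitions of a state have at most $|\Sigma|+1$ labels. After enlarging $e$, we can therefore number them by $e$ digits in base $\mu(\sigma)+2$. Let $chr(\sigma)$ consist of a constraint $state(\sigma)$ and $e$ copies each of the tokens $tok(0),\dots,tok(\mu(\sigma)+e+1)$.

For each integer $\delta$ with $|\delta|\le e$, take a rule that keeps $e$ tokens and removes the $state$ constraint and $e\max(0,-\delta)$ further tokens. Its guard checks that the kept tokens are the digits of a transition $\sigma\rightarrowtail^\lambda\sigma'$ with $\mu(\sigma')=\mu(\sigma)+\delta$. It also checks that the removed tokens are exactly those absent from $chr(\sigma')$. The guard determines the label $\lambda$, the state $\sigma'$ and the $e\max(0,\delta)$ new tokens, and the body adds the last two.

Digits are at most $\mu(\sigma)+1$, and removed tokens have larger values, so the required occurrences are distinct. The rule applications thus yield exactly the transitions. ∎

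Deterministic requests satisfy the condition with $\mu=0$. Under either merging operator of section 2, requests with polynomially many answers in $|\Delta|$ satisfy it with $\mu=|\Delta|$.

**Example 5.7 (unbounded choice).** In example 2.4, let memory contain $j$ different successors of $x$. A production issuing the request then has $j$ successor states. The translation of [1] sends them to inequivalent CHR states. But its states always have $|\mathbb B|+1$ CHR constraints, so by the count above their number of successors is bounded independently of $j$. For large $j$, equivalence (1) fails for that translation under any interpretation of *action*, *merge* and *map*. Theorem 4.4 covers this model.

## 6 Related Work

### 6.1 The Translation According to Gall and Frühwirth

Our comparison refers to the arXiv version of [1] from February 2017. The semantics, the counting example, the $gamma$ constraints and the form of the no rule translation come from there. That paper treats a request as a built-in function with a single result. Theorem 4.4 moves both the computation and the choice into rule heads. The price is a restriction on modules, and theorem 5.5 shows that the restriction on conjunctive queries is necessary. Theorem 5.6 treats unrestricted modules.

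The confluence test of [2] uses the same built-ins and needs translated states to be closed under CHR steps. For our translation, this closure is part of theorem 4.4.

### 6.2 Other Work

Langenfeld, Westphal and Podelski [6] translate ACT-R to timed automata and so cover timing, which we do not. Van Weert et al. [7] add negation as absence to CHR as a language extension.

T-hierarchical queries are due to Berkholz, Keppeler and Schweikardt [3]. They show that these queries can be tested and updated in constant time on a RAM, and that no inequivalent conjunctive query can unless the online matrix-vector conjecture fails. Our decomposition, view maintenance and use of cores follow their ideas. Neither half of their theorem applies directly here. Their algorithm detects absence by reading zero-initialized arrays. Their lower bound concerns running time, whereas one CHR step can find a match for any fixed conjunctive query.

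Certifying absence by adjacent keys is known from certificate revocation [8], and tables on short digits are a standard RAM technique [9]. The phases of our hard model follow Pătraşcu's multiphase problem [10], for which [11] proves unconditional cell-probe bounds. The counting argument is a form of cell sampling [12, 13], and Wang and Yin [14] obtain certificate bounds of the same order for static problems. The choice of $C_0$ in lemma 5.4 is the spread argument familiar from [15]. Lemma 5.3 makes these methods applicable to CHR, whose terms have unbounded size.

## 7 Conclusion

The abstract semantics of ACT-R with slot-based retrieval, retrieval failure and declarative learning can be expressed in CHR step for step by matching alone. Among conjunctive failure tests over the modules' data, those equivalent to t-hierarchical queries are exactly the ones that always permit such a label-preserving translation.

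Our results count rule applications. The generated heads are large, and we make no claim about the cost of matching them. We also leave open whether the bound of theorem 5.5 is tight and how the translation extends to timed semantics.

## References

[1] D. Gall, T. Frühwirth. An operational semantics for the cognitive architecture ACT-R and its translation to Constraint Handling Rules. arXiv:1702.01606, 2017. Journal version: ACM Trans. Comput. Logic, 2018.

[2] D. Gall, T. Frühwirth. A decidable confluence test for cognitive models in ACT-R. arXiv:1705.08392, 2017.

[3] C. Berkholz, J. Keppeler, N. Schweikardt. Answering UCQs under updates and in the presence of integrity constraints. ICDT 2018. arXiv:1709.10039.

[4] T. Frühwirth. *Constraint Handling Rules.* Cambridge University Press, 2009.

[5] A. Chandra, P. Merlin. Optimal implementation of conjunctive queries in relational data bases. STOC 1977.

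[6] V. Langenfeld, B. Westphal, A. Podelski. On formal verification of ACT-R architectures and models. CogSci 2019.

[7] P. Van Weert, J. Sneyers, T. Schrijvers, B. Demoen. Extending CHR with negation as absence. CHR Workshop 2006.

[8] P. Kocher. On certificate revocation and validation. Financial Cryptography 1998.

[9] É. Grandjean, L. Jachiet. Which arithmetic operations can be performed in constant time in the RAM model with addition? Preprint, 2022.

[10] M. Pătraşcu. Towards polynomial lower bounds for dynamic problems. STOC 2010.

[11] R. Clifford, A. Grønlund, K. G. Larsen. New unconditional hardness results for dynamic and online problems. FOCS 2015. arXiv:1504.01836.

[12] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.

[13] K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. FOCS 2012.

[14] Y. Wang, Y. Yin. Certificates in data structures. ICALP 2014. arXiv:1404.5743.

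[15] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Annals of Mathematics 194, 2021.
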